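# Error Exponents for Covert Communication Over a Classical-Quantum MAC with a Helper That Breaks Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the error probability can decay when two transmitters and a helper, who knows both messages, communicate covertly and without a key over a finite classical-quantum multiple-access channel (MAC). Independently drawn codebooks contain rare pairs of badly correlated codewords. The helper can recognize these pairs, and covertness allows it to break cover on them. We derive an achievable exponent from this observation, together with a sphere-packing bound for all covert codes. The bounds coincide near a boundary point of the covert rate region with positive rates under three conditions: covertness strictly restricts the helper, the receiver's noise is nondegenerate, and the rates exceed the warden's resolvability thresholds. For deterministic encoders, an exact formula holds without the third condition, outside an exceptional set of rates. The first condition is met whenever the helper has an additional link to the receiver, however weak, whose use the warden can detect. In a family of examples, such a link leaves the rate region unchanged but multiplies the optimal exponent near a boundary point by an arbitrarily large factor.

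## I. Introduction

A transmission is covert if a warden cannot distinguish it from innocent behavior. This usually limits $n$ channel uses to $O(\sqrt n)$ bits, both for point-to-point channels [3] and for MACs [4]. ZivariFard, Chou and Wang [1] obtained positive covert rates over a quantum MAC with a helper that knows the messages of both transmitters. ZivariFard and Wang [2] extended this to general message sets and determined the covert capacity region of classical-quantum MACs under deterministic encoding. Both papers give one-shot error bounds in terms of sandwiched Rényi quantities, which leaves open the best possible exponent.

For a single transmitter, the high-rate error exponent of a classical-quantum channel is known [9]–[12]. For two transmitters, the standard lower bounds [5], [6] and upper bounds [7], [8] do not match in general, even for classical channels. One obstacle is that a single transmitter can give all its codewords the same type, whereas two separate transmitters do not control the joint type of their codewords. Pairs with an unfavorable joint type are exponentially rare, but they can dominate the error probability.

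In this paper we show that the helper of [1] can remove this obstacle. It knows when the transmitted pair is unfavorable. Covertness prevents it from using its best inputs routinely, but it may use them on an exponentially small fraction of the message pairs. Our results are as follows.

- Theorem 1 achieves the smaller of two exponents. One is the fixed-joint-type exponent of a covert input distribution that satisfies the resolvability constraints. The other is the ordinary random coding exponent of a distribution in which the helper ignores covertness.
- Theorem 2 bounds the exponent of every covert code by a fixed-joint-type sphere-packing exponent.
- Theorem 3 shows that these bounds determine the reliability function near a boundary point, under the conditions listed in the abstract.
- Theorem 4 computes the reliability function of one family of channels near a boundary point, with and without a weak link that the warden monitors. The two differ, so the condition on the helper cannot be dropped.

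To our knowledge, no matching bounds on the error exponent were previously available for covert communication over a MAC at positive rates. Our converse concerns classical-quantum channels. It does not cover entangled codewords over a fully quantum MAC.

The scheme starts from the codebook of [1] and adds a second mode for the helper. The decoder is the Holevo–Curlander measurement (see [19]). Its analysis relates Gallager's function to a sandwiched Rényi divergence, in the spirit of Renes's duality argument [10]. We pass to fixed types by a tilting argument that goes back to Poltyrev [25]; see [12] for the quantum case. The covertness analysis uses the interpolation method of [20], [21]. The converse combines the bound of Dalai and Winter [9] with a form of Ahlswede's wringing [22], which was brought to sphere packing in [8].

Among other related works, error exponents in the square-root regime are studied in [16], exponents for quantum MACs without covertness in [13], and one-shot simultaneous decoding in [14], [15]. A cooperation facilitator [17] also sees both messages, but it sends advice to the transmitters, which our helper cannot do. Spending a costly resource only on rare events is a familiar device in coding with feedback [18].

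*Notation:* Logarithms are to base 2, alphabets are finite, and Hilbert spaces are finite-dimensional. The binary relative entropy is $d(a\|b)$. For $\alpha\in(0,1)$, let $D_\alpha(\sigma\|\omega)=\frac1{\alpha-1}\log\operatorname{Tr}\sigma^\alpha\omega^{1-\alpha}$, and let $D_1$ be the relative entropy. For positive semidefinite $A,C$, let $F(A,C)=\|\sqrt A\sqrt C\|_1$. If $\operatorname{supp}A\subseteq\operatorname{supp}C$ and $s\in[0,1]$, let
$$\widetilde Q_{1+s}(A\|C)=\operatorname{Tr}\big(C^{-\frac s{2(1+s)}}AC^{-\frac s{2(1+s)}}\big)^{1+s}.$$
For a POVM $\{N_y\}$, put $a_y=\operatorname{Tr}N_yA$ and $c_y=\operatorname{Tr}N_yC$. By [23] and [24], respectively,
$$F(A,C)=\min_{\{N_y\}}\sum_y\sqrt{a_yc_y},\qquad \sum_y a_y^{1+s}c_y^{-s}\le\widetilde Q_{1+s}(A\|C).\tag{1}$$

## II. Problem Statement

### A. Codes

On input $x=(x_1,x_2,x_3)\in\mathcal X=\mathcal X_1\times\mathcal X_2\times\mathcal X_3$, the receiver's system $B$ is in the state $\sigma_x$ and the warden's system $E$ is in the state $\rho_x$. The channel is memoryless. When there is no communication, the three inputs are drawn independently from fixed innocent distributions, which may be point masses. The warden then observes $\rho_0^{\otimes n}$.

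Throughout, $R=(R_1,R_2)$ has positive entries and $S$ ranges over $\{1,2,12\}$. Put $M_k=\lfloor2^{nR_k}\rfloor$ for $k=1,2$, $M_{12}=M_1M_2$, and $R_{12}=R_1+R_2$.

**Definition 1.** A code of length $n$ and rate $R$ consists of:

- for $k=1,2$, an encoder that maps $m_k\in\{1,\dots,M_k\}$ to $x_k^n$;
- a helper that maps $m=(m_1,m_2)$ to $x_3^n$;
- a decoding POVM $\{\Lambda_m\}$ on $B^n$.

The three encoders may use independent private randomness. The code is *deterministic* if they do not. For uniform messages, $P_e$ is the average error probability and $\tau$ is the warden's average state.

**Definition 2.** The reliability function $\mathsf E(R)$ is the supremum of $\liminf_n-\frac1n\log P_e$ over sequences of rate-$R$ codes with $\|\tau-\rho_0^{\otimes n}\|_1\to0$. Restricting to deterministic codes defines $\mathsf E_{\det}(R)$. Here and below, a supremum or maximum over an empty set is zero.

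### B. Input Distributions and Exponents

An *input distribution* is a collection
$$P=(P_T,\ P_{X_1|T},\ P_{X_2|T},\ P_{X_3|X_1X_2T}),\qquad T\in\{1,\dots,7\}.$$
We also write $P$ for the resulting law of $(T,X)$. We write $P'\sim P$ if the two differ only in the helper's kernel. Let $\mathcal P$ be the compact set of *covert* input distributions, namely those with
$$\sum_xP(x|t)\rho_x=\rho_0\quad\text{for every }t.$$

Set $V_1=X_2$ and $V_2=X_1$, let $V_{12}$ be constant, and put $X_{12}=X$. With $I_S(P)=I(X;B|TV_S)$, the *covert rate region* is
$$\mathcal C=\bigcup_{P\in\mathcal P}\{R\ge0:\ R_S\le I_S(P)\text{ for all }S\}.$$
This is the region of [1, Theorem 2], closed and with time sharing, before the conditions that compare $B$ with $E$ are imposed. The resolvability constraints define
$$\mathcal P(R)=\{P\in\mathcal P:\ I(X_S;E|T)\le R_S\text{ for all }S\}.$$
Let $\mathcal P^\circ(R)$ be the subset on which all three inequalities are strict.

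The Petz–Augustin information of a distribution $p$ on $\mathcal X$ is $\mathsf I_\alpha(p)=\min_\omega\sum_xp(x)D_\alpha(\sigma_x\|\omega)$, where $\omega$ ranges over states. With $v$ ranging over the values of $V_S$, define
$$J_S(s,P)=\sum_{t,v}P(t,v)\,\mathsf I_{\frac1{1+s}}\big(P(\cdot|t,v)\big),$$
$$K_S(s,P)=-\sum_tP(t)\log\sum_vP(v|t)\operatorname{Tr}\Big(\sum_xP(x|t,v)\,\sigma_x^{\frac1{1+s}}\Big)^{1+s}.$$
The three exponents that we use are
$$\begin{aligned}
\mathsf E_{\rm sp}(R,P)&=\min_S\ \sup_{s\ge0}\ s\,[J_S(s,P)-R_S],\\
\mathsf E_{\rm r}(R,P)&=\min_S\max_{0\le s\le1}s\,[J_S(s,P)-R_S],\\
\mathsf E_{\rm G}(R,P)&=\min_S\max_{0\le s\le1}[K_S(s,P)-sR_S].
\end{aligned}$$
The first two correspond to a fixed joint type. The third is the Gallager exponent of i.i.d. codewords.

We need some standard properties (cf. [27]). The function $\mathsf I_\alpha(p)$ is nondecreasing in $\alpha$ and jointly continuous for $\alpha\in(0,1]$. Indeed, it is the minimum of a lower semicontinuous function over a compact set. It is also an infimum of continuous functions, indexed by the invertible $\omega$. Hence $J_S$ is jointly continuous and nonincreasing in $s$, with $J_S(0,P)=I_S(P)$. Moreover, $K_S(0,P)=0$ and $\partial_sK_S(0,P)=I_S(P)$. Therefore the $S$-th terms of $\mathsf E_{\rm r}$ and $\mathsf E_{\rm G}$ are continuous in $(R,P)$, and they are positive when $R_S<I_S(P)$.

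## III. Main Results

### A. Bounds on the Reliability Function

**Theorem 1 (Achievability).** Let $P\in\mathcal P^\circ(R)$ and let $P'\sim P$, where $P'$ need not be covert. Then
$$\mathsf E_{\det}(R)\ge\min\{\mathsf E_{\rm r}(R,P),\ \mathsf E_{\rm G}(R,P')\}.$$
Every smaller exponent is achieved by deterministic codes for which $\|\tau-\rho_0^{\otimes n}\|_1$ decays exponentially.

Theorem 1 is proved in Section IV. It also applies to a fully quantum MAC once signal states are chosen for the three inputs.

**Theorem 2 (Converse).** Let $0<\epsilon<\min(R_1,R_2)$ and write $R-\epsilon=(R_1-\epsilon,R_2-\epsilon)$. Every sequence of rate-$R$ codes with $\limsup_n\|\tau-\rho_0^{\otimes n}\|_1<2$ satisfies
$$\limsup_n-\tfrac1n\log P_e\le\sup_{P\in\mathcal P}\mathsf E_{\rm sp}(R-\epsilon,P).$$
This holds even if all private randomness is revealed to the helper and the receiver. For deterministic codes, $\mathcal P$ may be replaced by $\mathcal P(R)$.

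Theorem 2 is proved in Section VII.

### B. Exact Results

**Theorem 3 (Reliability Function Near the Boundary).** Let $R^*$ be a boundary point of $\mathcal C$ with positive entries, and let
$$\mathcal P^*=\{P\in\mathcal P:R_S^*\le I_S(P)\text{ for all }S\}.$$
Suppose that every $P\in\mathcal P^*$ satisfies the following conditions.

- **(C1)** There is $P'\sim P$ with $I_S(P')>R_S^*$ for all $S$.
- **(C2)** $J_S(1,P)<I_S(P)$ for each $S$ with $I_S(P)=R_S^*$.

Then $R^*$ has a neighborhood $\mathcal N$ with these properties.

(a) For all $R\in\mathcal N$, except at most countably many on each line of slope one,
$$\mathsf E_{\det}(R)=\max_{P\in\mathcal P(R)}\mathsf E_{\rm sp}(R,P).$$

(b) If also **(C3)** $\mathcal P^*\subseteq\mathcal P^\circ(R^*)$, then for all $R\in\mathcal N$,
$$\mathsf E(R)=\mathsf E_{\det}(R)=\max_{P\in\mathcal P}\mathsf E_{\rm sp}(R,P).$$

Theorem 3 is proved in Section VIII. Condition (C1) says that the helper could make $R^*$ an interior point by ignoring covertness. Condition (C2) excludes degenerate cases such as a noiseless receiver. In case (b), Theorem 2 shows that the exponent does not improve if each transmitter shares an independent key with the receiver. Nor does it improve if the trace distance is only required to stay below a constant less than 2.

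The simplest way to meet (C1) is the following.

**Definition 3.** An *overt link* is an additional helper input $\ell\in\{0,\dots,L\}$ with innocent value $0$, under which the outputs become $\sigma_x\otimes\zeta_\ell$ and $\rho_x\otimes\theta_\ell$. We require that the states $\zeta_\ell$ are not all equal, and that $\theta_0$ is not a convex combination of $\theta_1,\dots,\theta_L$. The link is *noiseless* if the $\zeta_\ell$ are mutually orthogonal.

Every covert input distribution has $\ell=0$ with probability one. An overt link therefore changes neither $\mathcal C$ nor the values of $\mathsf E_{\rm r}$ and $\mathsf E_{\rm sp}$ on $\mathcal P$.

**Corollary 1 (Any Overt Link).** Add an overt link to a channel whose states $\sigma_x$ are invertible. Then Theorem 3(a) applies at every boundary point of $\mathcal C$ with positive entries, whatever the warden's states are. Suppose in addition that $\rho_x=(1-\kappa)\mathcal D(\sigma_x)+\kappa\xi$ for a quantum channel $\mathcal D$, a state $\xi$ and $\kappa\in(0,1]$. Then Theorem 3(b) applies at every Pareto-maximal point of $\mathcal C$ with positive entries.

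**Corollary 2 (Noiseless Overt Link).** With a noiseless overt link and $L\ge2^{R_1+R_2}$, every exponent below $\sup_{P\in\mathcal P^\circ(R)}\mathsf E_{\rm r}(R,P)$ is achieved by deterministic covert codes, even for the maximal error probability.

The last result shows that breaking cover increases the optimal exponent itself.

**Theorem 4 (Gain From an Arbitrarily Weak Link).** Fix $\beta\in(0,1)$ and consider the following classical channel with binary inputs and uniform innocent distributions. The warden observes $(x_1,x_2)$. The receiver observes $(x_1,x_2)$ and a third symbol. If $x_1=x_2$, this symbol equals $x_3$ with probability $\beta$; in all other cases it is an erasure.

Let $R$ be sufficiently close to $(1+\frac\beta4,1+\frac\beta4)$, with $r=R_1+R_2-2<\frac\beta2$. Then
$$\mathsf E(R)=\begin{cases}d\big(r\,\big\|\,\tfrac\beta2\big)&\text{without an overt link},\\[2pt] \tfrac12\,d(2r\|\beta)&\text{with any overt link.}\end{cases}$$
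The required closeness depends on $\beta$ and on the link. As $r\uparrow\frac\beta2$, the ratio of the second exponent to the first tends to $\frac{2-\beta}{2-2\beta}$.

Corollaries 1 and 2 and Theorem 4 are proved in Section IX.

## IV. Proof of Theorem 1

Fix $\eta>0$. Choose sequences $t^n$ with letters in the support of $P_T$ and with types converging to $P_T$.

### A. Random Codebook Generation

For $k=1,2$, draw the codewords $X_k^n(m_k)$ independently from $\prod_iP_{X_k|T}(\cdot|t_i)$. Then, independently for each $m$, draw two helper words given $t^n$, $X_1^n(m_1)$ and $X_2^n(m_2)$. The *covert word* $\widetilde X_3^n(m)$ is drawn memorylessly from $P_{X_3|X_1X_2T}$. The *overt word* is drawn independently and memorylessly from $P'_{X_3|X_1X_2T}$.

### B. Encoding

Transmitter $k$ sends $X_k^n(m_k)$. The helper computes the joint type $Q$ of $(t^n,X_1^n(m_1),X_2^n(m_2),\widetilde X_3^n(m))$. If $\|Q-P\|_1\le\eta$, it sends the covert word, and we say that $m$ has mode $0$. Otherwise it sends the overt word, and $m$ has mode $1$. The receiver is not told the mode.

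### C. Decoding and Error Probability Analysis

We need a bound of Gallager's form in which each mode has its own parameter. For one transmitter and one mode, such a bound is proved in [12].

Let $\mu(z)=\mu(a_1)\mu(a_2)\mu(a_3|a_1,a_2)$ be a law on triples $z=(a_1,a_2,a_3)$. Its *random array* is $Z_m=(A_1(m_1),A_2(m_2),A_3(m))$. Here the $A_1(m_1)$ and $A_2(m_2)$ are independent, and the $A_3(m)$ are conditionally independent given them. As before, $v$ denotes $a_2$, $a_1$ or a constant for $S=1,2,12$, respectively.

**Lemma 1.** Partition the support of $\mu$ into $\mathcal Z_0$ and $\mathcal Z_1$, and let the operators $\sigma_z$ be positive semidefinite. One can choose a POVM $\{\Lambda_m\}$ for each realization of the array so that
$$\mathbb E\,\frac1{M_{12}}\sum_m\operatorname{Tr}[(\mathbb I-\Lambda_m)\sigma_{Z_m}]\le16\sum_S\sum_{j=0}^1\min_{0\le s\le1}M_S^{\,s}\,g_{S,j}(s),$$
where
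$$g_{S,j}(s)=\sum_v\mu(v)\operatorname{Tr}\Big(\sum_{z\in\mathcal Z_j}\mu(z|v)\,\sigma_z^{\frac1{1+s}}\Big)^{1+s}.$$

Lemma 1 is proved in Section V. We apply it with $a_1=x_1^n$, $a_2=x_2^n$, $a_3=(x_3^n,\text{mode})$ and $\sigma_z=\bigotimes_i\sigma_{x_i}$. The partition is by mode. We use the fact that $A\mapsto\operatorname{Tr}A^{1+s}$ is monotone on positive semidefinite operators.

*Mode 1.* The probability $\mu(z|v)$ is at most the memoryless probability of $x^n$ under $P'$ given $(t^n,v^n)$. The law of $v^n$ is the same under $P$ and $P'$. The resulting upper bound factors over time and gives
$$g_{S,1}(s)\le2^{-nK_S(s,P')+o(n)}.\tag{2}$$

*Mode 0.* Fix $S$ and $s\in(0,1]$, and put $\alpha=1/(1+s)$. For a letter $u=(t,v)$ of positive probability, let $\omega_u$ attain $\mathsf I_\alpha(P(\cdot|u))$. On the support of $P$, define
$$b(u,x)=\operatorname{Tr}\sigma_x^\alpha\omega_u^{1-\alpha}>0,\qquad A_u=\sum_x\frac{P(x|u)}{b(u,x)}\,\sigma_x^\alpha .$$

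We claim that $\operatorname{Tr}A_u^{1/\alpha}\le1$. Let $\omega$ be any state, and compare $\omega_u$ with $(1-\lambda)\omega_u+\lambda\omega$. Optimality of $\omega_u$ and operator concavity of $y\mapsto y^{1-\alpha}$ give
$$\sum_xP(x|u)\log\big[(1-\lambda)b(u,x)+\lambda\operatorname{Tr}\sigma_x^\alpha\omega^{1-\alpha}\big]\le\sum_xP(x|u)\log b(u,x).$$
Differentiating at $\lambda=0$ yields $\operatorname{Tr}A_u\omega^{1-\alpha}\le1$. The choice $\omega\propto A_u^{1/\alpha}$ proves the claim.

In mode 0, $\mu(z|v)=\prod_iP(x_i|u_i)$. Hence
$$\sum_{z\in\mathcal Z_0}\mu(z|v)\sigma_z^\alpha\le\Big(\max\prod_ib(u_i,x_i)\Big)\bigotimes_iA_{u_i},$$
where the maximum is over the sequences that occur in mode 0. Their types are within $\eta$ of $P$ and are supported on the support of $P$. Since $b(u,x)^{1/\alpha}=2^{-sD_\alpha(\sigma_x\|\omega_u)}$, we obtain
$$g_{S,0}(s)\le2^{-ns[J_S(s,P)-c\eta]},\tag{3}$$
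with $c<\infty$ independent of $n$ and $\eta$. For $s=0$, (3) is trivial.

We now choose the six parameters in Lemma 1 to attain the maxima in $\mathsf E_{\rm r}(R,P)$ and $\mathsf E_{\rm G}(R,P')$. By (2) and (3),
$$\mathbb EP_e\le2^{-n[\min\{\mathsf E_{\rm r}(R,P),\,\mathsf E_{\rm G}(R,P')\}-c\eta]+o(n)}.\tag{4}$$

### D. Covertness Analysis

**Lemma 2.** Consider a random array as above and states $\rho_z$. For $Z\sim\mu$, put $\bar\rho=\mathbb E\rho_Z$, $\rho^{(k)}=\mathbb E[\rho_Z|A_k]$ for $k=1,2$, and $\rho^{(12)}=\rho_Z$. For $\gamma\in(0,1]$,
$$\mathbb E\Big\|\frac1{M_{12}}\sum_m\rho_{Z_m}-\bar\rho\Big\|_1\le4\sum_S\Big(M_S^{-\gamma}\,\mathbb E\,\widetilde Q_{1+\gamma}(\rho^{(S)}\|\bar\rho)\Big)^{\frac1{1+\gamma}}.$$

Lemma 2 is proved in Section VI.

Let $\tilde\tau$ be the state that the warden would observe if the helper always sent its covert word. For this array, $\bar\rho=\rho_0^{\otimes n}$. The expectations in Lemma 2 factor over time. Since the average state given each $t$ is $\rho_0$,
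$$\lim_n\tfrac1n\log\mathbb E\,\widetilde Q_{1+\gamma}(\rho^{(S)}\|\bar\rho)=\gamma I(X_S;E|T)+o(\gamma)\qquad(\gamma\to0).$$
As $P\in\mathcal P^\circ(R)$, a small fixed $\gamma$ shows that $\mathbb E\|\tilde\tau-\rho_0^{\otimes n}\|_1$ decays exponentially.

The distance $\|\tau-\tilde\tau\|_1$ is at most twice the fraction of pairs in mode 1. By Hoeffding's inequality, the expectation of that fraction decays exponentially. Thus $\mathbb E\|\tau-\rho_0^{\otimes n}\|_1$ does too.

By Markov's inequality, some codebook has both error probability and trace distance at most three times their expectations. Since $\eta$ in (4) is arbitrary, Theorem 1 follows. ∎

## V. Proof of Lemma 1

*Step 1: A fixed array.* Write $M=M_{12}$ and $\sigma_m=\sigma_{Z_m}$, and let $\mathcal H$ be the space on which these act. Define $Y=\sum_m\langle m|\otimes\sqrt{\sigma_m}$. The Gram operator $G=Y^\dagger Y$ has blocks $\sqrt{\sigma_m}\sqrt{\sigma_{m'}}$, and its block-diagonal part is $D=\bigoplus_m\sigma_m$.

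By the polar decomposition, there is an isometry $W:\mathcal H\to\mathbb C^M\otimes\mathcal H$ with
$$\operatorname{Tr}[WY\sqrt D]=\|Y\sqrt D\|_1=F(G,D).$$
Take $\Lambda_m=W^\dagger(|m\rangle\langle m|\otimes\mathbb I)W$. The $(m',m)$ block of $WY$ has squared Hilbert–Schmidt norm $\operatorname{Tr}\Lambda_{m'}\sigma_m$. Therefore
$$\sum_m\operatorname{Tr}[(\mathbb I-\Lambda_m)\sigma_m]\le\|WY-\sqrt D\|_2^2=\operatorname{Tr}G+\operatorname{Tr}D-2F(G,D).$$

Let $\{N_y\}$ attain $F(G,D)$ in (1), with outcome weights $g_y$ and $d_y$. The right-hand side above equals $\sum_y(\sqrt{g_y}-\sqrt{d_y})^2$. Put $f_y=(g_y-d_y)/(g_y+d_y)$, with $0/0=0$, and $H=\sum_yf_yN_y$. Then $\|H\|\le1$ and $H^2\le\sum_yf_y^2N_y$. Also,
$$(\sqrt{g_y}-\sqrt{d_y})^2\le\frac{(g_y-d_y)^2}{g_y+d_y}\le2f_y(g_y-d_y)-f_y^2d_y.$$
Summing over $y$, and then dropping the diagonal blocks of $H$ from the negative term, gives
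$$\begin{aligned}\sum_m\operatorname{Tr}[(\mathbb I-\Lambda_m)\sigma_m]&\le2\operatorname{Tr}H(G-D)-\operatorname{Tr}H^2D\\&\le\sum_{m\ne m'}\Big(2\operatorname{Tr}[H_{mm'}\sqrt{\sigma_{m'}}\sqrt{\sigma_m}]-\operatorname{Tr}[\sigma_mH_{mm'}H_{mm'}^\dagger]\Big).\end{aligned}\tag{5}$$

*Step 2: Averaging.* Call $(m,m')$ an $S$-pair if $m$ and $m'$ differ exactly in the coordinates listed in $S$. For each $m$ there are $n_S\le M_S$ such $m'$, and we may ignore any $S$ with $n_S=0$. Let $L_S$ be $1/M$ times the expected contribution of the $S$-pairs to (5).

Let $H^S$ retain only the blocks of $H$ indexed by $S$-pairs. Let $\Delta_k$ be the pinching that retains the blocks with $m_k=m_k'$. The three operators $H^S$ are
$$(\mathrm{id}-\Delta_1)\Delta_2H,\qquad \Delta_1(\mathrm{id}-\Delta_2)H,\qquad(\mathrm{id}-\Delta_1)(\mathrm{id}-\Delta_2)H.$$
Each is Hermitian with norm at most 4.

Define a random block matrix by $U_{mz}=\mathbf 1\{Z_m=z\}\,\mathbb I/\sqrt{M\mu(z)}$. Since $\mathbb EU^\dagger U=\mathbb I$, the operator $h=\mathbb E[U^\dagger H^SU]$ is Hermitian and $\|h\|\le4$.

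For an $S$-pair, $Z_m$ and $Z_{m'}$ share the value $v$ and are conditionally i.i.d. given it. Hence $h=\bigoplus_vh_v$, where
$$(h_v)_{zz'}=n_S\sqrt{\mu(z|v)\mu(z'|v)}\ \mathbb E[H_{mm'}\mid Z_m=z,\ Z_{m'}=z'].$$
In this expectation, $(m,m')$ is a uniformly random $S$-pair, independent of the array.

For $z,z'$ compatible with $v$, let $\Gamma_v$ have blocks $\sqrt{\mu(z|v)\mu(z'|v)}\sqrt{\sigma_z}\sqrt{\sigma_{z'}}$, and let $\Sigma_v=\bigoplus_z\sigma_z$. The first term in (5) is linear in $H_{mm'}$. To the second we apply Jensen's inequality for the convex map $A\mapsto\operatorname{Tr}\sigma_zAA^\dagger$. This gives
$$L_S\le\sum_v\mu(v)\Big(2\operatorname{Tr}h_v\Gamma_v-\frac1{M_S}\operatorname{Tr}h_v^2\Sigma_v\Big).\tag{6}$$

*Step 3: Separating the modes.* Fix $v$. Let $\Gamma^j$ and $\Sigma^j$ be the compressions of $\Gamma_v$ and $\Sigma_v$ to the blocks in $\mathcal Z_j$. Then $0\le\Gamma_v\le2(\Gamma^0+\Gamma^1)$ and $\Sigma_v=\Sigma^0+\Sigma^1$. Since $h_v\le|h_v|$, the bracket in (6) is at most
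$$\sum_{j=0}^1\Big(4\operatorname{Tr}|h_v|\Gamma^j-\frac1{M_S}\operatorname{Tr}|h_v|^2\Sigma^j\Big).$$

Write the spectral decomposition $|h_v|=\sum_yk_y\Pi_y$, where $0\le k_y\le4$. For fixed $j$, put $a_y=\operatorname{Tr}\Pi_y\Gamma^j$ and $c_y=\operatorname{Tr}\Pi_y\Sigma^j$. The support of $\Gamma^j$ lies in that of $\Sigma^j$, so terms with $c_y=0$ vanish. For the others, and any $s\in[0,1]$,
$$4k_ya_y-\frac{k_y^2c_y}{M_S}\le\min\Big\{16a_y,\frac{4M_Sa_y^2}{c_y}\Big\}\le16M_S^{\,s}a_y^{1+s}c_y^{-s}.$$
By (1), the sum over $y$ is at most $16M_S^{\,s}\widetilde Q_{1+s}(\Gamma^j\|\Sigma^j)$.

Finally, $\Gamma^j=Y_j^\dagger Y_j$ with $Y_j=\sum_{z\in\mathcal Z_j}\langle z|\otimes\sqrt{\mu(z|v)\sigma_z}$. Since $A^\dagger A$ and $AA^\dagger$ have the same nonzero eigenvalues,
$$\widetilde Q_{1+s}(\Gamma^j\|\Sigma^j)=\operatorname{Tr}\big(Y_j(\Sigma^j)^{-\frac s{1+s}}Y_j^\dagger\big)^{1+s}=\operatorname{Tr}\Big(\sum_{z\in\mathcal Z_j}\mu(z|v)\sigma_z^{\frac1{1+s}}\Big)^{1+s}.$$
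Substituting into (6) and summing over $S$ proves the lemma. ∎

## VI. Proof of Lemma 2

We follow the method of [20], [21]. For an operator-valued function $f$ of $z$, set
$$f^\circ=f-\mathbb E[f|A_1]-\mathbb E[f|A_2]+\mathbb Ef,\qquad \mathcal T_{12}f=\frac1{M_{12}}\sum_mf^\circ(Z_m).$$
For a function of $a_k$, set $\mathcal T_kf=M_k^{-1}\sum_{m_k}(f(A_k(m_k))-\mathbb Ef)$. The operator to be bounded equals $\sum_S\mathcal T_S\rho^{(S)}$.

Use the norms $(\mathbb E\|f\|_p^p)^{1/p}$. For $p=1$, each $\mathcal T_S$ has norm at most 4.

For $p=2$, independence of $A_1$ and $A_2$ makes $f\mapsto f^\circ$ an orthogonal projection, with $\mathbb E[f^\circ|A_1]=\mathbb E[f^\circ|A_2]=0$. Distinct entries of the array are independent given the component that they share, if any. The summands of $\mathcal T_{12}f$ are therefore orthogonal, as are those of $\mathcal T_kf$. So $\mathcal T_S$ has norm at most $M_S^{-1/2}$.

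By Riesz–Thorin interpolation for Schatten norms, $\mathcal T_S$ has norm at most $4M_S^{-\gamma/(1+\gamma)}$ for $p=1+\gamma$. Put $C=\bar\rho^{\,\gamma/(2+2\gamma)}$. Hölder's inequality on the support of $\bar\rho$ gives
$$\|\mathcal T_S\rho^{(S)}\|_1\le\|\mathcal T_S(C^{-1}\rho^{(S)}C^{-1})\|_{1+\gamma}.$$
We take expectations and use $\|C^{-1}\rho^{(S)}C^{-1}\|_{1+\gamma}^{1+\gamma}=\widetilde Q_{1+\gamma}(\rho^{(S)}\|\bar\rho)$ to conclude. ∎

## VII. Proof of Theorem 2

We use the sphere-packing bound for conditional compositions.

**Lemma 3** ([9, Theorem 6]). Let $\mathcal U$ be finite and $0<\epsilon<r$. Consider codes for the channel $x\mapsto\sigma_x$ with lengths $n\to\infty$ and rates tending to $r$. Suppose that all codewords of the length-$n$ code have the same joint type with some $u^n\in\mathcal U^n$, and that these types converge to $Q$. Then the maximal error probability satisfies
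$$\limsup_n-\tfrac1n\log P_{\max}\le\sup_{s\ge0}s\Big[\sum_uQ(u)\,\mathsf I_{\frac1{1+s}}(Q(\cdot|u))-r+\epsilon\Big].$$

Pass to a subsequence along which $-\frac1n\log P_e$ tends to its upper limit $e\in[0,\infty]$. Choose $c>0$ such that $\frac12\|\tau-\rho_0^{\otimes n}\|_1\le1-c$ for large $n$. Fix an integer $k$ so large that $\eta=k^{-1/2}$ satisfies $\eta\log|\mathcal X_2|<c/2$. Write $\rho(p)=\sum_xp(x)\rho_x$.

### A. A Time-Sharing Sequence

Let $X^{(1)},\dots,X^{(k)}$ be independent copies of the random codeword $X_1^n$, independent of $X_2^n$. The chain rule for empirical mutual information gives
$$\sum_{j=1}^k\hat I\big(X^{(j)};X_2^n\,\big|\,X^{(1)},\dots,X^{(j-1)}\big)\le\log|\mathcal X_2|.$$
Some term has expectation at most $k^{-1}\log|\mathcal X_2|$. Fix a realization $t^n$ of its conditioning sequences for which this remains true. The alphabet of $t^n$ embeds in $\mathcal X_1^k$, which does not depend on $n$.

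Let $\hat Q$ be the joint type of $t^n$ and the actual input $X^n$. Since $X_1^n$ and $X_2^n$ are independent, Markov's inequality shows that
$$I(X_1;X_2|T)_{\hat Q}\le\eta\tag{7}$$
fails with probability at most $\eta\log|\mathcal X_2|$.

### B. The Warden's Tests

Consider the conditions
$$\sum_t\hat Q(t)\,\|\rho(\hat Q(\cdot|t))-\rho_0\|_1\le\eta\tag{8}$$
and, for deterministic codes only,
$$R_S+H(E|TX_S)_{\hat Q}\ge H(\rho_0)-\eta\quad\text{for all }S.\tag{9}$$
We show that, for each condition, one test distinguishes $\rho_0^{\otimes n}$ from the outputs of all codewords that violate it, with uniformly vanishing errors.

For (8), the warden measures each output with a fixed informationally complete POVM $\{N_y\}$. Given the input, the frequency of the pair $(t,y)$ has mean $\hat Q(t)\operatorname{Tr}N_y\rho(\hat Q(\cdot|t))$ and variance at most $1/n$. The norm $\sum_y|\operatorname{Tr}N_yA|$ is equivalent to $\|A\|_1$. Chebyshev's inequality therefore gives the test.

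For (9), fix $S$, a codeword $x_S^n$, and a compatible type $Q$ that violates (9) for this $S$. At time $i$, measure in an eigenbasis of $\rho(Q(\cdot|t_i,x_{S,i}))$. The expected joint type of $t^n$, $x_S^n$ and the outcomes is the same for all inputs of type $Q$ that extend $x_S^n$. Project onto the outcome strings whose joint type is within $n^{-1/3}$ of this expectation. This projection accepts each such input with probability $1-o(1)$, and its rank is at most $2^{nH(E|TX_S)_Q+o(n)}$.

A deterministic code has at most $2^{nR_S}$ words $x_S^n$, and there are polynomially many types. The projection $\Pi$ onto the span of all these subspaces thus has rank at most $2^{n[H(\rho_0)-\eta]+o(n)}$. By typicality, $\operatorname{Tr}\Pi\rho_0^{\otimes n}\to0$, so $\Pi$ is the required test.

Let $\tau_a$ be the contribution to $\tau$ of the inputs that violate (8). Let $\tau_b$ be that of the remaining inputs that violate (9), with $\tau_b=0$ when (9) is not imposed. By (1) and the triangle inequality for the trace norm,
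$$F(\tau_a+\tau_b,\rho_0^{\otimes n})\le F(\tau_a,\rho_0^{\otimes n})+F(\tau_b,\rho_0^{\otimes n})\to0.$$
By (1) again, a single test separates $\tau_a+\tau_b$ from $\rho_0^{\otimes n}$ with vanishing errors. Hence $\operatorname{Tr}(\tau_a+\tau_b)\le1-c+o(1)$.

For large $n$, all the imposed conditions among (7)–(9) therefore hold with probability at least $c/2$. Some type $Q_n$ that satisfies them has probability $\pi_n\ge1/\mathrm{poly}(n)$. Pass to a subsequence with $Q_n\to Q^{(k)}$.

### C. Sphere Packing

Fix $S$. Condition on all private randomness and on the message not listed in $S$, if there is one. The input is then a function of the remaining message, which takes $M_S$ values, and the sequence $u^n=(t^n,V_S^n)$ is fixed.

Let $\mathcal A$ be the set of values that produce the type $Q_n$. Since $\mathbb E|\mathcal A|=\pi_nM_S$, we have $|\mathcal A|\ge\pi_nM_S/2$ with probability at least $\pi_n/2$. For one such conditioning, the average error over $\mathcal A$ is at most $4P_e/\pi_n^2$. The better half of $\mathcal A$ is a code with rate tending to $R_S$ and maximal error at most $8P_e/\pi_n^2$.

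We apply Lemma 3, defining $J_S$ by the same formula for the larger time-sharing alphabet. This yields
$$e\le\sup_{s\ge0}s\,[J_S(s,Q^{(k)})-R_S+\epsilon/2]\quad\text{for every }S.\tag{10}$$

### D. The Limit $k\to\infty$

Represent $Q^{(k)}$ by the probability measure $\nu_k=\sum_tQ^{(k)}(t)\,\delta_{Q^{(k)}(\cdot|t)}$ on the simplex of distributions on $\mathcal X$. The quantities in (7)–(9), and $J_S(s,\cdot)$, are integrals of continuous functions against $\nu_k$. Let $\nu$ be a weak limit along a subsequence.

By (7) and (8), every $p$ in the support of $\nu$ makes $X_1,X_2$ independent and satisfies $\rho(p)=\rho_0$. For deterministic codes, (9) also gives $\int I(X_S;E)_p\,d\nu(p)\le R_S$.

We claim that
$$e\le\sup_{s\ge0}s\,[J_S(s,\nu)-R_S+\epsilon].\tag{11}$$
We may assume that the right-hand side is finite. Then $J_S(s_0,\nu)<R_S-\epsilon/2$ for some $s_0$, and the same holds for $\nu_k$ when $k$ is large. By monotonicity, the supremum in (10) can be restricted to $[0,s_0]$. On this interval $J_S(s,\nu_k)\to J_S(s,\nu)$ uniformly, by joint continuity. This proves (11).

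Given $e'<e$, choose for each $S$ a parameter $s_S$ at which the expression in (11) exceeds $e'$. By Carathéodory's theorem, $\nu$ can be replaced by a measure on seven points of its support without changing the three values $J_S(s_S,\nu)$ or the three integrals of $I(X_S;E)$. The resulting $P$ lies in $\mathcal P$, and in $\mathcal P(R)$ for deterministic codes. It satisfies $\mathsf E_{\rm sp}(R-\epsilon,P)>e'$. ∎

## VIII. Proof of Theorem 3

We first find an open neighborhood $\mathcal N$ of $R^*$ such that
$$\mathsf E_{\rm sp}(R,P)=\mathsf E_{\rm r}(R,P)\le\max_{P'\sim P}\mathsf E_{\rm G}(R,P')\qquad(R\in\mathcal N,\ P\in\mathcal P).\tag{12}$$
Under (C3), we also require that $\mathsf E_{\rm r}(R,P)>0$ imply $P\in\mathcal P^\circ(R)$. Since $\mathcal P$ is compact, it suffices to verify these statements near $(R^*,P_0)$ for each $P_0\in\mathcal P$.

If $P_0\notin\mathcal P^*$, then $R_S>I_S(P)$ for some $S$ throughout a neighborhood. There $\mathsf E_{\rm sp}=\mathsf E_{\rm r}=0$, and both statements hold.

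If $P_0\in\mathcal P^*$, call $S$ *tight* when $I_S(P_0)=R_S^*$. Some $S$ is tight, because $R^*$ is not interior to $\mathcal C$.

- For tight $S$, (C2) gives $J_S(1,P)<R_S$ nearby. Parameters $s\ge1$ then contribute negative values. The $S$-th terms of $\mathsf E_{\rm sp}$ and $\mathsf E_{\rm r}$ therefore agree, and they tend to zero at $(R^*,P_0)$.
- For the other $S$, both terms stay bounded away from zero.

Both minima are thus attained at tight indices, which proves the equality in (12). Let $P_0'$ be given by (C1). Then $\mathsf E_{\rm G}(R^*,P_0')>0=\mathsf E_{\rm r}(R^*,P_0)$. Using the same helper kernel for nearby $P$ proves the inequality. Under (C3), the strict inequalities that define $\mathcal P^\circ(R)$ also persist nearby.

Next, directly from the definition,
$$\mathsf E_{\rm r}(R-\epsilon,P)\le\mathsf E_{\rm r}(R,P)+2\epsilon.\tag{13}$$
For $R\in\mathcal N$, Theorems 1 and 2, together with (12) and (13), give
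$$f^\circ(R)\le\mathsf E_{\det}(R)\le f(R),\qquad\mathsf E_{\det}(R)\le\mathsf E(R)\le\max_{P\in\mathcal P}\mathsf E_{\rm r}(R,P).$$
Here $f^\circ(R)$ and $f(R)$ are the suprema of $\mathsf E_{\rm r}(R,\cdot)$ over $\mathcal P^\circ(R)$ and $\mathcal P(R)$. Under (C3), the last maximum equals $f^\circ(R)$, which proves (b).

For (a), consider a line $R(\lambda)=R^0+(\lambda,\lambda)$. If $\lambda'<\lambda$, then $\mathcal P(R(\lambda'))\subseteq\mathcal P^\circ(R(\lambda))$. By (13),
$$f(R(\lambda'))+2\lambda'\le f^\circ(R(\lambda))+2\lambda\le f(R(\lambda))+2\lambda.$$
Thus $f(R(\lambda))+2\lambda$ is nondecreasing, and $f=f^\circ$ wherever it is continuous. A monotone function has at most countably many discontinuities. ∎

## IX. Proofs of the Corollaries and of Theorem 4

### A. Proof of Corollary 1

Let $P\in\mathcal P^*$. Form $P'$ by choosing $\ell$ uniformly and independently of everything else. This adds the positive Holevo information of the link to each $I_S(P)$, so (C1) holds.

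Suppose that $I_S(P)=R_S^*>0$, and let $\bar\sigma_u$ be the average of $\sigma_x$ given $u=(t,v)$. Then $\sigma_x\ne\bar\sigma_u$ for some pair $(u,x)$ of positive probability. These states are invertible, so their Nussbaum–Szkoła distributions [26] are distinct and have the same support. Those distributions have the same divergences $D_\alpha$ as the states. Strict Jensen's inequality therefore gives $D_{1/2}(\sigma_x\|\bar\sigma_u)<D_1(\sigma_x\|\bar\sigma_u)$. Taking $\omega=\bar\sigma_u$ in $\mathsf I_{1/2}$ proves (C2).

Now let $R^*$ be Pareto-maximal. Conditional independence gives $I(X_1;B|T)+I(X_2;B|T)\le I_{12}(P)$, which is equivalent to $I_1(P)+I_2(P)\ge I_{12}(P)$. Maximality then forces $R_{12}^*=I_{12}(P)$. It follows that
$$R_1^*\ge I_{12}(P)-I_2(P)=I(X_1;B|T),$$
and likewise for $R_2^*$. By convexity and data processing, for every $S$,
$$I(X_S;E|T)\le(1-\kappa)I(X_S;B|T)\le(1-\kappa)R_S^*<R_S^*.$$
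This is (C3). ∎

### B. Proof of Corollary 2

Modify the code of Section IV so that, in mode 1, the helper sends $m$ over the link using only nonzero letters. The receiver reads the link first and makes no error on these pairs. If it reads zeros, it uses the POVM of Lemma 1 with $\sigma_z=0$ on $\mathcal Z_1$. Only (3) then contributes to the error, and the covertness analysis is unchanged.

After selecting a codebook, move to mode 1 every pair whose conditional error exceeds $2^{n\eta}P_e$. These pairs form a fraction at most $2^{-n\eta}$, so covertness is preserved. The maximal error is now at most $2^{n\eta}P_e$, and $\eta$ is arbitrary. ∎

### C. Proof of Theorem 4

Let $R^*=(1+\frac\beta4,1+\frac\beta4)$. Under every $P\in\mathcal P$, the pair $(X_1,X_2)$ is uniform given $T$. The receiver sees this pair. Hence $J_{12}$ equals 2 plus the average Augustin information of the helper's channel given $(T,X_1,X_2)$.

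That channel is useless when $x_1\ne x_2$ and is an erasure channel otherwise. By concavity and symmetry, its Augustin information is largest for a uniform input. Thus
$$sJ_{12}(s,P)\le2s-\tfrac12\log(1-\beta+\beta2^{-s}),\tag{14}$$
with equality for the distribution $P_{\rm u}$ under which $X_1,X_2,X_3$ are independent and uniform.

In particular, $\max_{P\in\mathcal P}I_{12}(P)=2+\frac\beta2$, and every maximizer has $I_1(P)=I_2(P)=1+\frac\beta2$. So $R^*$ is a boundary point at which only $S=12$ is tight. Condition (C2) follows from (14) and $-\log(1-\frac\beta2)<\beta$. Condition (C3) holds because the warden's three informations are $1$, $1$ and $2$.

*With a link.* Condition (C1) holds as in Corollary 1, so Theorem 3(b) applies. Near $R^*$, the terms $S=1,2$ for $P_{\rm u}$ stay bounded away from zero. By (14),
$$\mathsf E(R)=\sup_{s\ge0}\big[-\tfrac12\log(1-\beta+\beta2^{-s})-sr\big]=\tfrac12d(2r\|\beta).$$
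A second-order expansion at $r=\frac\beta2$ gives the stated limit of the ratio to $d(r\|\frac\beta2)$. This limit exceeds 1.

*Without a link, achievability.* Direct evaluation gives
$$K_{12}(s,P_{\rm u})=2s-\log\big(1-\tfrac\beta2+\tfrac\beta22^{-s}\big).$$
Near $R^*$ we therefore have $\mathsf E_{\rm G}(R,P_{\rm u})=d(r\|\frac\beta2)\le\mathsf E_{\rm r}(R,P_{\rm u})$. Theorem 1 with $P=P'=P_{\rm u}$ achieves this exponent.

*Without a link, converse.* Consider any code with $\|\tau-\rho_0^{\otimes n}\|_1\le\frac14$. Realize the channel noise as i.i.d. Bernoulli$(\beta)$ variables $w_i$, independent of the inputs. The number of unerased symbols is
$$N=|\{i:X_{1,i}=X_{2,i},\ w_i=1\}|.$$

Let $\mathbb P_{\rm u}$ refer to independent uniform $X_1^n$ and $X_2^n$. Under $\mathbb P_{\rm u}$, the variable $N$ is binomial with parameters $(n,\frac\beta2)$. It is independent of $X_1^n$, and it is also independent of $X_2^n$. Put $j=\lfloor nr\rfloor-5$ and $q_n=\mathbb P_{\rm u}(N=j)$.

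For $k=1,2$, let $\mathcal A_k$ be the set of words that transmitter $k$ sends with probability at least $2^{-n-1}$. By covertness, $\mathcal A_k$ contains at least three quarters of all words. The transmitters are independent, so
$$\mathbb P(N=j)\ge\tfrac14\,\mathbb P_{\rm u}(N=j,\ X_1^n\in\mathcal A_1,\ X_2^n\in\mathcal A_2)\ge\tfrac18q_n.$$

For fixed $w^n$, there are $4^n\,\mathbb P_{\rm u}(N=j|w^n)\,2^j$ possible outputs with $N=j$. Each contributes at most $1/M_{12}$ to the probability of correct decoding. For large $n$, averaging over $w^n$ gives
$$\mathbb P(\text{correct},\,N=j)\le\frac{4^n2^j}{M_{12}}\,q_n\le\tfrac1{16}q_n.$$
Hence $P_e\ge q_n/16=2^{-nd(r\|\beta/2)+o(n)}$. ∎
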